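\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\operatorname{rank}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\title{Null controllability with high probability of stochastic
differential equations with one missing control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $p(\rho)$ be the least probability that the $n$-D equation
$dX+AX\,dt=\sigma(X)\,dW+Bu\,dt$, with constant matrices $A$ and $B$, misses the origin at time $T$
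when the adapted controller satisfies $|u|\le\rho$. For invertible $B$ and Lipschitz $\sigma$ with
$\sigma(0)=0$, Barbu and Tubaro showed that $p(\rho)=O(1/\rho)$. We prove that this bound holds for
all such $\sigma$ if and only if $(A,B)$ satisfies the Kalman condition and $\rank B\ge n-1$.
If $\rank B\le n-2$, a suitable linear noise, as small as one likes, makes the origin unreachable.
If $\rank B=n-1$, the power of $\rho$ cannot be improved in general. Indeed, for linear $\sigma$ and
initial states outside the range of $B$, the exact order of $p(\rho)$ is
$\rho^{-1}(\log\rho)^{3/4}\exp(-\theta\sqrt{2T\log\rho})$ whenever an explicit drift-to-noise
ratio $\theta$ is positive and finite.
\end{abstract}

\noindent\emph{Keywords:} stochastic equation, bounded controller, feedback, failure probability.\\
\emph{MSC:} 60H10, 93B05, 93B52, 93E20.

\section{Introduction}

This paper deals with the controlled equation in $\R^n$, $n\ge2$,
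\begin{equation}\label{eq}
dX+AX\,dt=\sigma(X)\,dW+Bu\,dt,\qquad X(0)=x,
\end{equation}
under three standing assumptions.
\begin{enumerate}[(i)]
\item $\sigma\colon\R^n\to\mathcal L(\R^d,\R^n)$ is Lipschitz with constant $L>0$, and $\sigma(0)=0$.
\item $A\in\mathcal L(\R^n)$ and $B\in\mathcal L(\R^m,\R^n)$ do not depend on time.
\item $W=(\beta_1,\dots,\beta_d)$ is a Brownian motion on $(\Omega,\F,\P)$, with augmented
filtration $(\F_t)_{t\ge0}$.
\end{enumerate}
A controller is a progressively measurable process $u$ with locally integrable paths.
Let $X^u$ be the corresponding solution and $\tau^u=\inf\{t\ge0:X^u(t)=0\}$.
For $T,\rho>0$ we set
\[
p(\rho)=\inf_{|u|\le\rho}\P(X^u(T)\ne0)=\inf_{|u|\le\rho}\P(\tau^u>T).
\]
The two infima agree because the state remains at the origin if $u$ is switched off at $\tau^u$.
When $B$ is invertible, Barbu and Tubaro \cite[Theorem 2.1]{BT} proved, by means of the relay
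$u=-\rho\,\mathrm{sign}(B^*X)$, that
\begin{equation}\label{bt}
p(\rho)\le C|x|/\rho .
\end{equation}

\paragraph{Problem 1.} How far can the rank of $B$ be lowered in \eqref{bt}, and how far can the
rate $1/\rho$ be improved?

\medskip
Theorem \ref{t1} answers the first question. If \eqref{bt} is to hold for every noise satisfying (i),
then one control direction can be given up, provided the Kalman condition holds, but never two.
Theorems \ref{t2} and \ref{t3} treat the second question at the critical rank $n-1$.
In particular, for linear $\sigma$ and $x\notin B(\R^m)$,
\begin{equation}\label{head}
p(\rho)\asymp\frac{(\log\rho)^{3/4}}{\rho}\,e^{-\theta\sqrt{2T\log\rho}},\qquad\rho\to\infty,
\end{equation}
whenever the number $\theta$ in \eqref{theta} is positive and finite. The symbol $\asymp$ means that
the ratio of the two sides stays between two positive constants.

Most earlier work on \eqref{eq} concerns linear noise and controllers subject to a moment condition.
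Wang, Yang, Yong and Yu \cite{WYYY} obtain exact controllability when $B$ is onto.
Algebraic criteria for approximate controllability are given in \cite{BQT,G}, and L\"u and Wang
\cite{LW} recently characterized exact null controllability by square integrable controllers.
The systems in \eqref{head} all fail their criterion (Remark \ref{rLW}).
Finite time stabilization with fewer controls than states is known for systems in strict feedback
form \cite{KYMY}. There the noise in each coordinate may not depend on the variable which drives
that coordinate.

Compared with these results, we allow any noise satisfying (i), keep the controller bounded, and
prove lower bounds valid for all controllers. As far as we know, both the rank threshold and
\eqref{head} are new. Several ingredients are borrowed. Extinction under a relay comes from
\cite{BBT,BT}, weighted homogeneity in finite time stabilization from \cite{BB}, and Lyapunov
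inequalities with a fractional power from \cite{YKMY}. The change of measure in the lower bound
is that of goal problems and quantile hedging \cite{K,FL}, where $\theta$ would be the market price
of risk.

\section{The main results}

Recall that the Kalman condition is $\rank[B,AB,\dots,A^{n-1}B]=n$.

\begin{Theorem}\label{t1}
For given $A$ and $B$, the following are equivalent.
\begin{enumerate}[\rm(a)]
\item $p(\rho)\to0$ as $\rho\to\infty$, for every $d$, every linear $\sigma$, and all $x$ and $T$.
\item For every $d$, every $\sigma$ satisfying {\rm(i)} and every $T$, estimate \eqref{bt} holds for
all $x$ and $\rho$, with $C=C(A,B,L,T)$.
\item The Kalman condition holds and $\rank B\ge n-1$.
\end{enumerate}
Under {\rm(c)}, the bound \eqref{bt} is achieved by a stationary feedback which depends only on $A$,
$B$ and $\rho$. If $\rank B\le n-2$, then for each $L>0$ there is a linear $\sigma$, with $d=2n$ and
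Lipschitz constant $L$, such that $\tau^u=\infty$ a.s.\ for every $x\neq0$ and every controller $u$,
bounded or not.
\end{Theorem}

Put $H=B(\R^m)$. When $\rank B=n-1$, we choose a unit vector $e\perp H$ and write $X=Ye+Z$, with
$Y\in\R$ and $Z\in H$. The controller does not appear in the equation for $Y$:
\begin{equation}\label{Y}
dY=(aY+\langle b,Z\rangle)\,dt+\langle g(X),dW\rangle .
\end{equation}
Here $-A^*e=ae+b$ with $b\in H$, and $g(X)=\sigma^*(X)e\in\R^d$. The Kalman condition says that $H$
is not invariant under $A$, that is, $b\ne0$. We define
\begin{equation}\label{theta}
\theta=\min\{\vartheta\ge0:\ |\langle b,z\rangle|\le\vartheta|g(z)|\ \text{ for all }z\in H\},
\end{equation}
with $\theta=\infty$ if this set is empty.

\begin{Theorem}\label{t2}
Assume {\rm(i)--(iii)} and $\rank B=n-1$, and fix $x$ and $T$. There are $c,C>0$ such that the
following hold for all large $\rho$.
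\begin{enumerate}[\rm(a)]
\item If the Kalman condition holds, then
\begin{equation}\label{up}
p(\rho)\le C\,\frac{(\log\rho)^2}{\rho}\,e^{-(|b|/L)\sqrt{2T\log\rho}} .
\end{equation}
\item If $\theta<\infty$ and $x\notin H$, then
\begin{equation}\label{low}
p(\rho)\ge c\,\frac{(1+\theta\sqrt{\log\rho})^{3/2}}{\rho}\,e^{-\theta\sqrt{2T\log\rho}} .
\end{equation}
\end{enumerate}
\end{Theorem}

For $b\neq0$, the noise $\sigma(X)=L|b|^{-1}\langle b,X\rangle e$, with $d=1$, has Lipschitz constant
$L$ and $\theta=|b|/L$. Thus \eqref{up} is optimal in the class (i) up to the power of $\log\rho$.
In Section \ref{slin} we show that \eqref{low} is optimal up to a constant for linear noise,
unless $g$ vanishes on $H$.

Our feedbacks have the following form. Given $v\in H$ and a smooth function $\mu>0$ on
$\R^n\setminus\{0\}$, we set
\begin{equation}\label{fb}
S=Yv+\mu Z,\qquad V=(Y^4+|S|^4)^{1/4},\qquad w_\mu=-\frac{S}{\max(|S|,\mu V)},
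\end{equation}
with $V(0)=0$ and $w_\mu(0)=0$. So $w_\mu$ is the relay $-\mathrm{sign}\,S$, regularized in a layer
around $\{S=0\}$. The function $\mu$ will be either a constant or
\begin{equation}\label{muK}
\mu_K(X)=\big(K^{-6}Y^6+K^{-8}|Z|^8\big)^{1/24},\qquad K>0 .
\end{equation}
Let $B^+$ be the pseudoinverse of $B$ and $\gamma$ its least positive singular value.
For $\rank B=n-1$, the feedback of Theorem \ref{t1} is
\begin{equation}\label{ustar}
u^*=\gamma\rho\,B^+w_{\mu_1}\big(X/(\gamma\rho)\big),\qquad v=b/|b|^2 .
\end{equation}

The mechanism is this. The relay keeps $Z$ near $-Yv/\mu$, which pulls $Y$ to zero with gain $1/\mu$.
The same gain amplifies the noise in \eqref{Y}, so that a quadratic Lyapunov function would have an
It\^o correction of relative size $1/\mu^2$. The Hessian of $V$, on the other hand, vanishes to second
order on $\{S=0\}$, and away from this set the relay dominates. For the lower bound, we turn $Y$
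into a martingale by a change of measure and show that its remaining quadratic variation at time $t$
is at most of order $(T-t)^3$, unless failure is already likely.

\begin{Remark}
A target $y$ with $\sigma(y)=0$ and $Ay=Bu_0$ is reduced to the origin by passing to $X-y$ and
$u-u_0$. This changes $\rho$ by at most $|u_0|$, so the estimates for large $\rho$ carry over.
\end{Remark}

Throughout, $|\cdot|$ is the Euclidean or Hilbert--Schmidt norm. The positive constants $c,C$ may
change from line to line. They depend on $A,B,L,T$, on the parameters $v,\ell$ fixed below, and in
Sections \ref{s2} and \ref{slin} also on $x$ and $\theta$. They never depend on $\rho$, on the
controller, or on the parameters $K,\mu,\delta,q$.

\section{Proof of Theorem \ref{t1}}

If $w\in H$ and $|w|\le1$, then $u=\gamma\rho B^+w$ satisfies $|u|\le\rho$ and $Bu=\gamma\rho w$.
We replace $X$ by $X/(\gamma\rho)$ and $\sigma$ by $\sigma(\gamma\rho\,\cdot)/(\gamma\rho)$.
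This does not change $L$ or $\theta$, and it leaves a linear $\sigma$ as it is. For the upper bounds
it is therefore enough to study
\begin{equation}\label{norm}
dX+AX\,dt=\sigma(X)\,dW+w\,dt,\qquad w\in H,\quad |w|\le1,
\end{equation}
with $X(0)=x/(\gamma\rho)$.

Each feedback $w(X)$ used below is bounded, and locally Lipschitz off the origin. Hence the closed
loop has a unique strong solution, without explosion, up to the time
$\tau=\lim_j\inf\{t:|X(t)|\le1/j\}$. Setting $w=0$ from $\tau$ on gives a controller for \eqref{norm}.
Its continuous solution agrees with the closed loop before $\tau$ and so vanishes from $\tau$ on.
Off the origin, the generator is
\[
\G f=\langle w-AX,\nabla f\rangle+\tfrac12\mathrm{Tr}(\sigma\sigma^*D^2f).
\]

Suppose that $\rank B=n-1$. Fix $v\in H$ and $\ell\ge0$ such that
\begin{equation}\label{v}
\kappa:=\langle b,v\rangle\in\{0,1\},\qquad |g(tv)|\le\ell|t|\quad\text{for all }t\in\R .
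\end{equation}
From \eqref{fb} we have $V\asymp|Y|+\mu|Z|$. If $\mu=\mu_K$, the numbers $|Y|/(K\mu^4)$ and
$|Z|/(K\mu^3)$ are at most $1$, and one of them is at least $1/2$. Consequently
\begin{equation}\label{VK}
V\asymp K\mu^4\le|Y|+K^{-1/3}|Z|^{4/3}\qquad\text{for }\mu=\mu_K .
\end{equation}
Put $r=|S|/(\mu V)$ and $\Gamma=|\sigma^*\nabla V|/V$. Then
\begin{equation}\label{power}
\G V^q=qV^q\big(V^{-1}\G V+\tfrac{q-1}2\,\Gamma^2\big),\qquad q\ge1 .
\end{equation}

\begin{Proposition}\label{p1}
Let $w=w_\mu$ and $X\ne0$. Assume either that $\mu=\mu_K$ and $\mu_K(X)\le1$, or that
$\mu\in(0,1]$ is constant, $V(X)\le\mu^4$ and $K=1$. Then, at the point $X$,
\begin{align}
V^{-1}\G V&\le-\kappa/\mu+C(1+r^2)-cK^{-1}r^3\one_{r\ge1},\label{gen}\\
\Gamma&\le\ell/\mu+C(1+r).\label{volup}
\end{align}
If $|g(tv)|=\ell|t|$ for all $t$, then also
\begin{equation}\label{vollow}
\Gamma\ge\ell/\mu-C(1+r).
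\end{equation}
\end{Proposition}

The proof of this proposition is postponed until the theorem has been deduced from it.
Note that for any given $c,C>0$ there is $C'$ such that
\begin{equation}\label{cubic}
C(1+r^2)-cK^{-1}r^3\one_{r\ge1}\le C'K^2\qquad\text{for all }r\ge0,\ K\ge1 .
\end{equation}
We also need an extinction estimate which keeps track of the initial state.

\begin{Lemma}\label{ext}
Let $U$ be continuous on $\R^n$, with $U(0)=0$ and $U>0$ elsewhere. Let $h,\lambda>0$ and $q\ge1$.
Assume that $U$ is $C^2$ near $\{0<U\le h\}$ and that $\G U^q\le-q\lambda U^{q-1/4}$ on this set.
Then, for every $\delta>0$,
\[
\P(\tau>\delta)\le\big(U(X(0))/\psi_0\big)^q,\qquad \psi_0=\min\{h,(\lambda\delta/4)^4\}.
\]
\end{Lemma}

\begin{proof}
We may suppose that $U(X(0))<\psi_0$. The function $\psi(t)=\psi_0(1-t/\delta)^4$ satisfies
$-\psi'/\psi\le\lambda\psi^{-1/4}$ on $[0,\delta)$. As long as $0<U(X)\le\psi$, the drift of
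$\xi=(U(X)/\psi)^q$ is therefore at most $q\lambda\xi\,(\psi^{-1/4}-U^{-1/4})\le0$.
Thus $\xi$, stopped on reaching $1$, is a nonnegative local supermartingale on
$[0,\tau\wedge\delta)$. It reaches $1$ in this interval with probability at most $\xi(0)$.
On $\{\tau>\delta\}$ it must do so, because $\psi(t)\to0$ as $t\to\delta$.
\end{proof}

We now prove that (c) implies (b). Let first $\rank B=n-1$. Take $v=b/|b|^2$, $\ell=L/|b|$ and
$\mu=\mu_1$, so that $\kappa=K=1$. If $V$ is smaller than a suitable constant, then $\mu\le1$ by
\eqref{VK}, and \eqref{gen} and \eqref{cubic} give
\[
\G V\le(C-1/\mu)V\le-cV^{3/4}.
\]
Lemma \ref{ext} with $q=1$, together with \eqref{VK}, yields for every initial state
\begin{equation}\label{end1}
\P(\tau>\delta)\le C\delta^{-4}\big(|Y(0)|+|Z(0)|^{4/3}\big),\qquad0<\delta\le1 .
\end{equation}
With $\delta=\min(T,1)$ we obtain $\P(\tau>T)\le C|X(0)|$ for $|X(0)|\le1$, and this bound is trivial
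for $|X(0)|>1$. So the feedback \eqref{ustar} achieves \eqref{bt}.

The case $\rank B=n$ is that of \cite{BT}, and it also follows from the lemma. For $w=-X/|X|$ and
$U=|X|$ we have
\[
\G U^q\le qU^q(Cq-1/U)\le-\tfrac q2U^{q-1/4}\qquad\text{if }0<U\le c/q .
\]
Hence $p(\rho)\le(Cq|x|/\rho)^q$ for all $q\ge1$. The choice $q=1$ gives \eqref{bt}.
Taking $q$ proportional to $\rho/|x|$ shows that, at full rank, $p(\rho)$ even decays exponentially.

It is clear that (b) implies (a). If (a) holds, the choice $\sigma=0$ gives the Kalman condition.
To get (c) it remains to prove the last assertion of the theorem.

Let $e_1,e_2$ be orthonormal vectors in $H^\perp$. Write $W=(W^1,W^2)$, with independent $n$-D
Brownian motions $W^1$ and $W^2$, and set
\[
\sigma(X)\,dW=\frac{L}{\sqrt2}\sum_{i=1}^2e_i\,\langle X,dW^i\rangle .
\]
Whatever the controller, the coordinates $Y_i=\langle X,e_i\rangle$ of the solution to \eqref{eq}
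satisfy
\[
dY_i=\frac L{\sqrt2}\langle X,d\widetilde W^i\rangle,\qquad
\widetilde W^i(t)=W^i(t)-\frac{\sqrt2}{L}\,t\,A^*e_i .
\]
Fix $T$. By Girsanov's theorem, $(\widetilde W^1,\widetilde W^2)$ is a Brownian motion on $[0,T]$
under a probability equivalent to $\P$. Under that probability $Y_1$ and $Y_2$ are orthogonal local
martingales with the same quadratic variation $\frac{L^2}2\int_0^t|X|^2ds$. So $(Y_1,Y_2)$ is a planar
Brownian motion run with this clock. Since $x\ne0$, the clock is strictly positive for $t>0$.
A planar Brownian motion, from any starting point, a.s.\ avoids the origin at all positive times
(see \cite[Ch.~V, \S2]{RY} for these two facts). Therefore $\P(\tau^u\le T)=0$ for every $T$. \qed

\begin{proof}[Proof of Proposition \ref{p1}]
In both cases we have
\begin{equation}\label{mubounds}
V\le CK\mu^4,\qquad|\nabla\mu|\le C\mu/V,\qquad|D^2\mu|\le C\mu/V^2,
\end{equation}
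and $\nabla_Z\mu$ is a nonnegative multiple of $Z$. For constant $\mu$ this is obvious.
For $\mu_K$, the last assertion is read off \eqref{muK}. Moreover, $\mu_K(X)=\mu_1(X/K)$ and
$\mu_1(t^4Y,t^3Z)=t\mu_1(Y,Z)$ for $t>0$. As $\mu\le1$, this gives
\[
|\partial_Y^iD_Z^j\mu|\le CK^{-i-j}\mu^{1-4i-3j}\le C\mu\,(K\mu^4)^{-i-j},\qquad i+j\le2,
\]
and \eqref{mubounds} follows from \eqref{VK}.

Since $Z=(S-Yv)/\mu$, we deduce that
\begin{equation}\label{Sbounds}
|X|\le CV/\mu,\qquad|DS|\le C,\qquad|D^2S|\le C/V .
\end{equation}
Let $s=|S|/V\le1$. Then $(Y/V)^4=1-s^4$, and $s^j/\mu\le r$ for $j\ge1$. We have
\begin{equation}\label{grad}
\nabla V=(Y/V)^3e+V^{-3}|S|^2(DS)^*S=(Y/V)^3e+O(s^3).
\end{equation}
Regard $V$ for a moment as a function of the independent variables $(Y,S)$. Then $|V_S|=s^3$ and
\[
V_{YY}=\frac{3Y^2|S|^4}{V^7},\qquad V_{YS}=-\frac{3Y^3|S|^2S}{V^7},\qquad
V_{SS}=\frac{|S|^2I+2S\otimes S}{V^3}-\frac{3|S|^4S\otimes S}{V^7}.
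\]
All three are $O(s^2/V)$. By the chain rule and \eqref{Sbounds}, the Hessian in $X$ satisfies
$|D^2V|\le Cs^2/V$. Hence the second order term of $\G V$ is at most
$C(V/\mu)^2s^2/V=CVr^2$.

Next, by \eqref{Sbounds} and \eqref{grad},
\[
\langle-AX,\nabla V\rangle
=\Big(\frac YV\Big)^3\Big(aY+\frac{\langle b,S\rangle-\kappa Y}{\mu}\Big)+O(s^3V/\mu)
\le-\frac{\kappa V}\mu+CV(1+r).
\]
Since $S\in H$, we have $(DS)S=\mu S+\langle\nabla_Z\mu,S\rangle Z$, and so
$\langle(DS)S,S\rangle\ge\mu|S|^2$. Therefore
\[
\langle w_\mu,\nabla V\rangle\le-\frac{\mu|S|^4}{V^3\max(|S|,\mu V)}
\le-\mu^4r^3\one_{r\ge1}\le-cK^{-1}Vr^3\one_{r\ge1}.
\]
Adding the three contributions gives \eqref{gen}.

Finally, $X+Yv/\mu=Ye+S/\mu$ has norm at most $V(1+r)$. As $g$ is Lipschitz, \eqref{Sbounds} and
\eqref{grad} give
\[
\sigma^*\nabla V=(Y/V)^3g(-Yv/\mu)+O(V(1+r)).
\]
The first term on the right has norm at most $\ell V(1-s^4)/\mu$, with equality if
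$|g(tv)|=\ell|t|$ for all $t$. This proves \eqref{volup} and \eqref{vollow}.
\end{proof}

\section{Proof of Theorem \ref{t2}}\label{s2}

To improve on \eqref{bt}, we apply a constant gain of order $\sqrt{\log\rho}$ before using the
extinction feedback.

\begin{Lemma}\label{first}
Assume \eqref{v} with $\kappa=1$ and $\ell>0$, and let $k=\ell^{-1}\sqrt{2T^{-1}\log\rho}$.
For large $\rho$ there are a controller for \eqref{norm}, with $X(0)=x/(\gamma\rho)$, and a stopping
time $\zeta\le T-1/k$ such that
\[
\E\big(|Y(\zeta)|+|Z(\zeta)|^{4/3}\big)\le C\rho^{-1}e^{-kT}.
\]
\end{Lemma}

\begin{proof}
Use $w_\mu$ with $\mu\equiv1/k$. For large $\rho$ we have $\mu\le1$ and $V(X(0))\le C/\rho<k^{-4}$.
Let $\zeta$ be the minimum of $T-1/k$ and the exit time of $V(X)$ from $(0,k^{-4})$.
Put $\eta=2/(\ell^2k)$, so that
\[
\tfrac\eta2(\ell k)^2=k,\qquad\rho^{-\eta}=e^{-kT},\qquad k^{4\eta}\le C .
\]
On $\{0<V\le k^{-4}\}$, \eqref{volup} gives $\frac\eta2\Gamma^2\le k+C(1+r^2)$.
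By \eqref{power}, \eqref{gen} and \eqref{cubic} we have on this set
\[
\G V\le(C-k)V,\qquad\G V^{1+\eta}\le CV^{1+\eta}.
\]
Write $V_\zeta=V(X(\zeta))$. It\^o's formula and Fatou's lemma give
$\E(e^{k\zeta}V_\zeta)\le C/\rho$ and $\E V_\zeta^{1+\eta}\le C\rho^{-1-\eta}$.
Either $\zeta=T-1/k$ or $V_\zeta\in\{0,k^{-4}\}$. Hence
\[
\E V_\zeta\le e^{1-kT}\,\E(e^{k\zeta}V_\zeta)+k^{4\eta}\,\E V_\zeta^{1+\eta}\le C\rho^{-1}e^{-kT}.
\]
Since $k^4V_\zeta\le1$, we also have
$|Y(\zeta)|+|Z(\zeta)|^{4/3}\le V_\zeta+C(kV_\zeta)^{4/3}\le CV_\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}(a)]
Apply Lemma \ref{first} with $v=b/|b|^2$ and $\ell=L/|b|$, and switch to $w_{\mu_1}$ at time $\zeta$.
Estimate \eqref{end1}, used conditionally on $\F_\zeta$ with $\delta=1/k$, gives
$p(\rho)\le Ck^4\rho^{-1}e^{-kT}$. This is \eqref{up}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}(b)]
Let $u$ be any controller with $|u|\le\rho$, and write $\tau=\tau^u$. This time we divide the state by
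$|B|\rho$. We again obtain \eqref{norm}, now with $X(0)=x/(|B|\rho)$. We orient $e$ so that
$\eps:=Y(0)>0$; then $\eps\asymp1/\rho$. Set
\[
N=\lceil1+\theta\sqrt{\log\rho}\,\rceil,\qquad\delta=T/N,\qquad\varphi(t)=T-t+\delta .
\]

\emph{Step 1. Change of measure.}
Let $\nu=\langle b,Z\rangle g(Z)/|g(Z)|^2$, with $\nu=0$ if $g(Z)=0$. By \eqref{theta},
$|\nu|\le\theta$ and $\langle\nu,g(Z)\rangle=\langle b,Z\rangle$. Also $g(X)=g(Z)+Y\alpha$ for a
progressively measurable $\alpha$ with $|\alpha|\le L$. With $\widetilde W(t)=W(t)+\int_0^t\nu\,ds$,
equation \eqref{Y} becomes
\begin{equation}\label{YQ}
dY=\tilde a\,Y\,dt+\langle g(X),d\widetilde W\rangle,\qquad
\tilde a=a-\langle\alpha,\nu\rangle,\qquad|\tilde a|\le C .
\end{equation}
The process $\widetilde W$ is a Brownian motion on $[0,T]$ under $d\Q=D_T\,d\P$, where
\[
\log D_t=-\int_0^t\langle\nu,d\widetilde W\rangle+\frac12\int_0^t|\nu|^2ds .
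\]
Let $t\le T$, $E\in\F_t$ and $\Q(E)\ge\pi>0$. Put $z=\frac12\theta^2t+\theta\sqrt{2t\log(2/\pi)}$.
The exponential martingale inequality gives $\Q(D_t>e^z)\le\pi/2$, and therefore
$\pi\le e^z\P(E)+\pi/2$. Thus
\begin{equation}\label{transfer}
\P(E)\ge c\,\pi\exp\big(-\theta\sqrt{2t\log(2/\pi)}\big).
\end{equation}

\emph{Step 2. States too large to be brought back in time.}
Let $J=\varphi(t)/|X|$. By It\^o's formula and $|w|\le1$, as long as $J\le1$ the drift of $J$ is at most
\[
J\Big(|A|+L^2+\frac1{|X|}-\frac1\varphi\Big)\le(|A|+L^2)J .
\]
Put $R=2e^{(|A|+L^2)T}$. If $J=1/R$ at some stopping time, the supermartingale inequality shows that
$J$ subsequently reaches $1$ by time $T$ with conditional probability at most $1/2$.
It has to reach $1$ before $X$ can vanish.

For large $\rho$ we have $|X(0)|<R\varphi(0)$. Define
\[
\zeta=T\wedge\inf\{t:\ Y(t)=0\ \text{ or }\ |X(t)|\ge R\varphi(t)\},\qquad E_0=\{Y(\zeta)>0\}.
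\]
On $E_0$ we have $\tau>\zeta$, and either $\zeta=T$ or $J(\zeta)=1/R$. It follows that
\begin{equation}\label{E0}
\P(\tau>T)\ge\tfrac12\P(E_0).
\end{equation}

\emph{Step 3. A martingale with small remaining variance.}
By \eqref{YQ}, the process
\[
M_t=Y(t\wedge\zeta)\exp\Big(-\int_0^{t\wedge\zeta}\tilde a\,ds\Big)
\]
is a bounded nonnegative $\Q$-martingale, with $M_0=\eps$ and $E_0=\{M_T>0\}$.
Before $\zeta$ we have $|g(X)|\le LR\varphi$, so
\[
\langle M\rangle_T-\langle M\rangle_t\le C\varphi(t)^3,\qquad 0\le t\le T .
\]
Let $\chi=\inf\{t\in[0,T]:M_t\ge\varphi(t)^{3/2}\}$, with $\inf\emptyset=\infty$.
For large $\rho$ we have $\chi>0$. On $\{\chi\le T\}$, then, $M_\chi=\varphi(\chi)^{3/2}$ and
$\E_\Q(M_T^2\mid\F_\chi)\le CM_\chi^2$. Since $M_\chi=\E_\Q(M_T\one_{E_0}\mid\F_\chi)$, the
Cauchy--Schwarz inequality gives $\Q(E_0\mid\F_\chi)\ge c$ on this event.
We also have $\E((D_T/D_\chi)^2\mid\F_\chi)\le e^{\theta^2T}$ there, and a second use of
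Cauchy--Schwarz gives $\P(E_0\mid\F_\chi)\ge c$. Setting
\[
E_j=\{T-j\delta<\chi\le T-(j-1)\delta\},\qquad1\le j\le N,
\]
we obtain from \eqref{E0} that
\begin{equation}\label{Ej}
\P(\tau>T)\ge c\,\P(E_j),\qquad0\le j\le N .
\end{equation}

\emph{Step 4. Choice of $j$.}
If $\chi=\infty$, then $M_T\le\delta^{3/2}\one_{E_0}$. By optional stopping,
\[
\eps=\E_\Q M_{\chi\wedge T}\le\sum_{j=0}^N\big((j+1)\delta\big)^{3/2}\,\Q(E_j).
\]
As $\sum_{j\ge0}(j+1)^{-2}<2$, there is $j\le N$ such that
\[
\Q(E_j)\ge\pi_j:=\tfrac12\,\eps\,\delta^{-3/2}(j+1)^{-7/2}.
\]
The event $E_j$ belongs to $\F_{t_j}$, where $t_j=\min\{T,T-(j-1)\delta\}$, and
$\sqrt{t_j}\le\sqrt T\,(1-\frac{j-1}{2N})$. Moreover $\pi_j\ge c\rho^{-1}N^{-7/2}$, so
$\sqrt{\log(2/\pi_j)}\le\sqrt{\log\rho}+1$ for large $\rho$. Now \eqref{transfer} gives
\[
\P(E_j)\ge c\,\frac{N^{3/2}}{\rho}\,e^{-\theta\sqrt{2T\log\rho}}
\left[(j+1)^{-7/2}\exp\Big(\frac{\theta\sqrt{2T\log\rho}}{2N}\,(j-1)\Big)\right].
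\]
The bracket is bounded below by a positive constant. Indeed, if $\theta>0$ then
$\theta\sqrt{\log\rho}/N\in[\frac12,1]$ for large $\rho$, while if $\theta=0$ then $j\le N=1$.
Together with \eqref{Ej}, this proves \eqref{low}.
\end{proof}

\section{The exact order for linear noise}\label{slin}

We now take $\sigma(X)\,dW=\sum_{j=1}^d\sigma_jX\,d\beta_j$ with $\sigma_j\in\mathcal L(\R^n)$.
Then $g$ is linear, and $\theta<\infty$ if and only if $b$ is orthogonal to $H\cap\ker g$.
In particular, $0<\theta<\infty$ if $b\ne0$ and $g$ is injective on $H$, which is the generic
situation when $d\ge n-1$.

\begin{Theorem}\label{t3}
Let $\sigma$ be linear, $\rank B=n-1$, $x\notin H$ and $T>0$. Exactly one of the following cases occurs.
\begin{enumerate}[\rm(a)]
\item $\theta<\infty$ and $g|_H\ne0$. Then, as $\rho\to\infty$,
\[
p(\rho)\asymp\frac{(\log\rho)^{3/4}}{\rho}\,e^{-\theta\sqrt{2T\log\rho}}\quad\text{if }\theta>0,
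\qquad\qquad p(\rho)\asymp\frac1\rho\quad\text{if }\theta=0 .
\]
\item $\theta=\infty$. Then $p(\rho)\le\exp(-c\rho^{1/5})$ for large $\rho$.
\item $b=0$ and $g|_H=0$. Then $p(\rho)=1$ for all $\rho$.
\end{enumerate}
\end{Theorem}

\begin{proof}
If $\theta<\infty$ and $g|_H=0$, then $b=0$; so the three cases are exhaustive, and they are clearly
exclusive. In case (c), \eqref{Y} is a scalar linear homogeneous equation and $Y$ never vanishes.

(a) The lower bounds are contained in \eqref{low}. For the upper bounds we choose $v$ as follows.
If $\theta>0$, the ratio $|\langle b,z\rangle|/|g(z)|$ attains its maximum $\theta$ on the orthogonal
complement of $H\cap\ker g$ in $H$. Thus there is $v\in H$ with $\kappa=1$ and
$\ell:=|g(v)|=1/\theta$. If $\theta=0$, we take any $v\in H$ with $\ell:=|g(v)|>0$; then $\kappa=0$.
In both cases \eqref{vollow} is available.

We claim that, for $0<\delta\le1$ and $K=\delta^{-1/2}$, the feedback $w_{\mu_K}$ satisfies for every
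initial state
\begin{equation}\label{end2}
\P(\tau>\delta)\le C\delta^{-3/2}\big(|Y(0)|+|Z(0)|^{4/3}\big).
\end{equation}
This is better than \eqref{end1} because the noise itself now drives $V$ to zero. Let $U=f(V)$, where
$f(t)=t-K^{3/4}t^{5/4}$ for $0\le t\le K^{-3}/16$, and $f$ is continued with constant slope $3/8$
for larger $t$. Then $\frac38V\le U\le V$, and on $(0,K^{-3}/16)$ we have
\[
\tfrac38\le f'\le1,\qquad f''(t)=-\tfrac5{16}K^{3/4}t^{-3/4}.
\]
Suppose that $K^3V$ is smaller than a suitable constant. Then $\mu\le1$ by \eqref{VK}, since $K\ge1$.
By \eqref{vollow} and \eqref{VK},
\[
\Gamma^2\ge\frac{\ell^2}{2\mu^2}-C(1+r^2)\ge c(K/V)^{1/2}-C(1+r^2).
\]
Using \eqref{gen} and \eqref{cubic}, we get
\begin{align*}
\G U&=f'(V)\,\G V-\tfrac5{32}(K^3V)^{1/4}\,V\,\Gamma^2\\
&\le V\big(C(1+r^2)-cK^{-1}r^3\one_{r\ge1}\big)-cK^{5/4}V^{3/4}\\
&\le K^{5/4}V^{3/4}\big(C(K^3V)^{1/4}-c\big).
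\end{align*}
So Lemma \ref{ext} applies with $q=1$, $h=cK^{-3}$ and $\lambda=cK^{5/4}$.
Since $\delta=K^{-2}$, we have $\psi_0\ge cK^{-3}=c\,\delta^{3/2}$, and \eqref{end2} follows from
\eqref{VK}.

If $\theta=0$, \eqref{end2} with $\delta=\min(T,1)$ gives $p(\rho)\le C/\rho$.
If $\theta>0$, we use Lemma \ref{first}, in which now $k=\theta\sqrt{2T^{-1}\log\rho}$.
At time $\zeta$ we switch to $w_{\mu_K}$ with $K=k^{1/2}$. Applying \eqref{end2} conditionally on
$\F_\zeta$ with $\delta=1/k$, we obtain $p(\rho)\le Ck^{3/2}\rho^{-1}e^{-kT}$, as required.

(b) There is $v\in H$ with $g(v)=0$ and $\langle b,v\rangle=1$, so \eqref{v} holds with $\kappa=1$ and
$\ell=0$. Let $1\le q\le\rho$, and use $w_{\mu_K}$ with $K=1/q$. If $0<V\le cq^{-5}$ with $c$ small,
then $\mu\asymp(qV)^{1/4}$ is at most $1$, and \eqref{power}--\eqref{volup} give
\[
\G V^q\le qV^q\big(-1/\mu+Cq(1+r^2)-cq\,r^3\one_{r\ge1}\big)
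\le qV^q(Cq-1/\mu)\le-q\,(cq^{-1/4})\,V^{q-1/4}.
\]
By \eqref{VK}, $V(X(0))\le C/\rho$. Lemma \ref{ext} with $\delta=T$ now yields
$p(\rho)\le(Cq^5/\rho)^q$. It remains to take $q=c\rho^{1/5}$ with $c$ small.
\end{proof}

\begin{Remark}\label{rLW}
By \cite[Lemma 2 and Theorem 3]{LW}, exact null controllability with
$u\in L^2((0,T)\times\Omega;\R^m)$ fails if and only if some nonzero subspace of $\ker B^*$ is invariant
under suitable matrices $\Gamma_1,\dots,\Gamma_d$ and under $-A^*+\sum_j\sigma_j^*\Gamma_j$.
Here $\ker B^*=\R e$, so this means that $b$ lies in the span of the projections of the vectors
$\sigma_j^*e$ on $H$, that is, $\theta<\infty$. The systems in case (a) are therefore not null
controllable in the mean square theory, although bounded feedbacks steer them exactly to the origin
with probability as close to one as we wish.
\end{Remark}

\section{An example}

Take the controlled oscillator
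\begin{equation}\label{osc}
\begin{aligned}
dX_1&=X_2\,dt+\epsilon X_2\,d\beta,\\
dX_2&=(u-a_1X_1-a_2X_2)\,dt+(b_1X_1+b_2X_2)\,d\beta,
\end{aligned}
\end{equation}
with real coefficients and $X_1(0)\ne0$. Here $Y=X_1$, $H=\{X_1=0\}$, $|b|=1$ and $g(X)=\epsilon X_2$.

For $\epsilon=0$ this is the second order equation of \cite[Section 5]{BT}. Then $\theta=\infty$, and a
bounded feedback fails with probability at most $\exp(-c\rho^{1/5})$. For any $\epsilon\ne0$ we have
$\theta=1/|\epsilon|$, and Theorem \ref{t3} gives
\[
p(\rho)\asymp\frac{(\log\rho)^{3/4}}{\rho}\exp\Big(-\frac{\sqrt{2T\log\rho}}{|\epsilon|}\Big).
\]
If, with $\epsilon\neq0$, the term $X_2\,dt$ is deleted from the first line of \eqref{osc}, the Kalman
condition is lost and the controller acts on $X_1$ only through the noise. In this case $\theta=0$,
and $p(\rho)$ has exactly the order $1/\rho$ of \eqref{bt}.

\section{Conclusion}

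For constant $A$ and $B$, the estimate of Barbu and Tubaro holds for every Lipschitz noise vanishing
at the origin precisely when the Kalman condition is satisfied and at most one control direction is
missing. With one direction missing, the estimate can be improved in this class of noises by the factor
$\exp(-(|b|/L)\sqrt{2T\log\rho})$ and by no more, up to a power of $\log\rho$. For linear noise with
$0<\theta<\infty$ and $x\notin H$, the failure probability is determined up to a constant factor.
We have not found the best power of $\log\rho$ in \eqref{up}, which lies between $3/4$ and $2$, and we
do not claim that the exponent $1/5$ in Theorem \ref{t3}(b) is optimal.

\begin{thebibliography}{99}

\bibitem{BBT} V. Barbu, S. Bonaccorsi, L. Tubaro, Stochastic differential equations with variable
structure driven by multiplicative Gaussian noise and sliding mode dynamic,
\emph{Math. Control Signals Systems} 28 (2016), Art. 26.

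\bibitem{BT} V. Barbu, L. Tubaro, Exact controllability of stochastic differential equations with
multiplicative noise, arXiv:1711.01139.

\bibitem{BB} S. P. Bhat, D. S. Bernstein, Geometric homogeneity with applications to finite-time
stability, \emph{Math. Control Signals Systems} 17 (2005), 101--127.

\bibitem{BQT} R. Buckdahn, M. Quincampoix, G. Tessitore, A characterization of approximately
controllable linear stochastic differential equations, in \emph{Stochastic Partial Differential
Equations and Applications}, Lect. Notes Pure Appl. Math. 245, Chapman \& Hall, 2006.

\bibitem{FL} H. F\"ollmer, P. Leukert, Quantile hedging, \emph{Finance Stoch.} 3 (1999), 251--273.

\bibitem{G} D. Goreac, A Kalman-type condition for stochastic approximate controllability,
\emph{C. R. Math. Acad. Sci. Paris} 346 (2008), 183--188.

\bibitem{KYMY} S. Khoo, J. Yin, Z. Man, X. Yu, Finite-time stabilization of stochastic nonlinear
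systems in strict-feedback form, \emph{Automatica} 49 (2013), 1403--1410.

\bibitem{K} M. Kulldorff, Optimal control of favorable games with a time limit,
\emph{SIAM J. Control Optim.} 31 (1993), 52--69.

\bibitem{LW} Q. L\"u, Y. Wang, A unified Kalman-type classification of controllability for linear
stochastic systems, arXiv:2610.14975.

\bibitem{RY} D. Revuz, M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed.,
Springer, 1999.

\bibitem{WYYY} Y. Wang, D. Yang, J. Yong, Z. Yu, Exact controllability of linear stochastic
differential equations and related problems, \emph{Math. Control Relat. Fields} 7 (2017), 305--345.

\bibitem{YKMY} J. Yin, S. Khoo, Z. Man, X. Yu, Finite-time stability and instability of stochastic
nonlinear systems, \emph{Automatica} 47 (2011), 2671--2677.

\end{thebibliography}

\end{document}
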